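# A short convergence proof for a proximal point algorithm with uniformly Lipschitz, demiclosed, asymptotically quasi-nonexpansive mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Pakkaranang, Kumam and Cho for a proximal point algorithm involving three asymptotically quasi-nonexpansive mappings in a complete CAT(0) space. It rests on one telescoping inequality and on the quadratic growth of a strongly convex function. We keep their hypotheses and state two more that their proof uses tacitly: a uniform Lipschitz condition for the approximate fixed point property and, in addition, demiclosedness for Δ-convergence. Two examples show that neither can be dropped, so the theorem is false as originally printed. For asymptotically nonexpansive mappings nothing has to be added, and the proof needs no compactness argument.

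**Keywords** Proximal point algorithm · Asymptotically quasi-nonexpansive mapping · Asymptotic center · Δ-convergence · CAT(0) spaces

**Mathematics Subject Classification** 47H09 · 47H10 · 65K10

## 1 Introduction

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2], who worked in Hilbert spaces. Bačák [3] carried it over to convex minimization in complete CAT(0) spaces, where Δ-convergence takes the place of weak convergence. It has since been combined with many fixed point iterations.

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and write $F(U)$ for the fixed point set of $U:C\to C$. The mapping $U$ is called:

1. *asymptotically nonexpansive* if $d(U^nx,U^ny)\le(1+\nu_n)d(x,y)$ for all $x,y\in C$ and $n\ge1$, where $0\le\nu_n\to0$;
2. *asymptotically quasi-nonexpansive* if $d(U^nx,p)\le(1+\nu_n)d(x,p)$ for all $x\in C$, $p\in F(U)$ and $n\ge1$, where $0\le\nu_n\to0$, and *quasi-nonexpansive* if this holds with $\nu_n=0$;
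3. *uniformly $L$-Lipschitz* if $d(U^nx,U^ny)\le Ld(x,y)$ for all $x,y\in C$ and $n\ge1$;
4. *demiclosed* if $Uv=v$ whenever a sequence $\{v_n\}\subset C$ Δ-converges to $v\in C$ and $d(v_n,Uv_n)\to0$.

Schu [4] studied iterations that use the power $U^n$ at the $n$th step. The three-step SP-iteration is due to Phuengrattana and Suantai [5], and Kitkuan and Padcharoen [6] studied a version with powers in CAT(0) spaces. Cholamjiak, Abdou and Cho [7] combined a proximal step with nonexpansive mappings, and Chang et al. [8] did so with asymptotically nonexpansive ones. In 2018, Pakkaranang, Kumam and Cho [9] combined it with the SP-iteration for three asymptotically quasi-nonexpansive mappings; this is the process (3.1) below. A later variant appears in [10]. Abstract treatments of related algorithms are given in [11–13], but they require each step to be quasi-nonexpansive, which need not hold for (3.1).

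The main result of [9] consists of its Theorems 3.1 and 3.2. Their proofs use two assumptions missing from the statements. A uniform Lipschitz constant $L$ enters in (3.22), (3.28) and (3.30) of [9]. Demiclosedness enters through [9, Lemma 2.3], which is stated only for asymptotically nonexpansive mappings.

In this paper we prove every conclusion of those two theorems, using each of these assumptions only for the conclusions where [9] uses it. Section 4 shows that the printed statements fail without them. The convergence proof quotes no result beyond the defining inequality of a CAT(0) space, and it makes two simplifications. First, we estimate the total length of an iteration at once, instead of taking limits stage by stage. Second, we apply the proximal inequality at an asymptotic center, which shows immediately that this center minimizes the function. The resolvent identity, nonexpansiveness of the resolvent and Δ-lower semi-continuity are then all unnecessary.

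## 2 Preliminaries

Throughout, $X$ is a complete CAT(0) space, that is, a complete geodesic space in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic segment $[x,y]$ at distance $td(x,y)$ from $x$. Convexity of sets and functions refers to these segments.

The facts in this section are standard, and we prove them for completeness. For the first, compare [14, Proposition 2.2.17].

**Lemma 2.1** *Let $g:X\to[0,\infty]$ be proper and lower semi-continuous, and suppose that*

$$g((1-t)x\oplus ty)\le(1-t)g(x)+tg(y)-t(1-t)d^2(x,y)\tag{2.2}$$

*for all $x,y\in X$ and $t\in(0,1)$. Then $g$ has a unique minimizer $u$, and $g(u)+d^2(u,y)\le g(y)$ for all $y\in X$.*

*Proof* Let $m=\inf g$. Taking $t=1/2$ gives $d^2(x,y)\le2g(x)+2g(y)-4m$. Hence a minimizing sequence is Cauchy, and its limit $u$ satisfies $g(u)=m$. Taking $x=u$ in (2.2) and bounding the left side below by $m$ gives $m+(1-t)d^2(u,y)\le g(y)$. Let $t\to0$. □

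We apply this lemma twice. First, for a bounded sequence $\{x_n\}$ and an infinite set $N\subset\mathbb N$, put

$$\varphi_N(y)=\limsup_{n\in N}d^2(x_n,y).$$

This function is finite and continuous, and it satisfies (2.2) by (2.1). Its minimizer $u_N$ is the *asymptotic center* of $\{x_n\}_{n\in N}$, and

$$\varphi_N(u_N)+d^2(u_N,y)\le\varphi_N(y)\qquad(y\in X).\tag{2.3}$$

Second, let $f:X\to(-\infty,\infty]$ be convex and lower semi-continuous, with a finite minimum on $C$. Subtracting a constant, **we always assume that $\min_Cf=0$.** For $x\in X$ and $\mu>0$, apply Lemma 2.1 in the complete CAT(0) space $C$ to $2\mu f+d^2(x,\cdot)$. Its minimizer is the *resolvent* $J_\mu x\in C$, and we obtain the proximal inequality (cf. [15])

$$2\mu f(J_\mu x)+d^2(x,J_\mu x)+d^2(J_\mu x,y)\le2\mu f(y)+d^2(x,y)\qquad(y\in C).\tag{2.4}$$

**Definition 2.2** A bounded sequence $\{x_n\}$ *Δ-converges* to $u$ if $u_N=u$ for every infinite $N\subset\mathbb N$.

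The next fact [16, 17] is used only in case (b) of Theorem 3.2.

**Lemma 2.3** *Every bounded sequence in $X$ has a Δ-convergent subsequence.*

*Proof* All index sets here are infinite. Put $\rho(N)=\min\varphi_N$. Choose $\mathbb N=N_0\supset N_1\supset\cdots$ such that $\rho(N_j)\le\rho(P)+1/j$ for all $P\subset N_{j-1}$, and let $M=\{n_1<n_2<\cdots\}$ with $n_j\in N_j$. Up to finitely many elements, $M$ lies in every $N_j$. So for $P\subset M$ and all $j$,

$$\varphi_P(u_M)\le\rho(M)\le\rho(N_j)\le\rho(P)+1/j.$$

Hence $u_P=u_M$. □

## 3 Convergence theorems

### 3.1 Some Δ-convergence theorems

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $X$. Let $f:X\to(-\infty,\infty]$ be convex, lower semi-continuous and not identically $\infty$ on $C$. Let $R,S,T:C\to C$ be asymptotically quasi-nonexpansive with a sequence $\{\nu_n\}$ such that $\sum\nu_n<\infty$, and assume that*

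$$\omega:=F(R)\cap F(S)\cap F(T)\cap\operatorname*{arg\,min}_Cf\ne\emptyset.$$

*Let $0<a\le\alpha_n,\beta_n,\gamma_n\le c<1$ and $\lambda_n\ge\lambda>0$. Starting from any $x_1\in X$, define*

$$\begin{cases}
z_n=\operatorname*{arg\,min}_{y\in C}\big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\big],\\
w_n=(1-\alpha_n)z_n\oplus\alpha_nR^nz_n,\\
y_n=(1-\beta_n)w_n\oplus\beta_nS^nw_n,\\
x_{n+1}=(1-\gamma_n)y_n\oplus\gamma_nT^ny_n.
\end{cases}\tag{3.1}$$

*Then:*

1. *$\lim_n d(x_n,p)$ exists for every $p\in\omega$;*
2. *$d(x_n,z_n)\to0$ and $f(z_n)\to\min_Cf$;*
3. *if $U\in\{R,S,T\}$ is uniformly $L$-Lipschitz, then $d(x_n,Ux_n)\to0$.*

In [9] the minimum defining $z_n$ is taken over $X$. That iteration is defined only if every $z_n$ lies in $C$, the domain of $R$, and it then coincides with (3.1). So it is covered by the theorem.

*Proof* The segments $[x_n,z_n]$, $[z_n,R^nz_n]$, $[w_n,S^nw_n]$ and $[y_n,T^ny_n]$ have total length

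$$\delta_n=d(x_n,z_n)+d(z_n,R^nz_n)+d(w_n,S^nw_n)+d(y_n,T^ny_n).$$

Each segment after the first starts on the preceding one. Hence their union $\Gamma_n$ has diameter at most $\delta_n$. It contains both $x_n$ and $x_{n+1}$.

Fix $p\in\omega$, and put $k_n=(1+\nu_n)^2\ge1$ and $\kappa=a(1-c)\in(0,1)$. By (2.4),

$$d^2(z_n,p)+d^2(x_n,z_n)+2\lambda f(z_n)\le d^2(x_n,p).\tag{3.2}$$

By (2.1), for $U\in\{R,S,T\}$, $v\in C$ and $t\in[a,c]$,

$$d^2((1-t)v\oplus tU^nv,p)+\kappa\,d^2(v,U^nv)\le k_nd^2(v,p).\tag{3.3}$$

Apply (3.3) successively at $v=y_n,w_n,z_n$, and then apply (3.2). The squares of the four lengths have sum at least $\delta_n^2/4$, so

$$d^2(x_{n+1},p)+\tfrac\kappa4\delta_n^2+2\lambda f(z_n)\le k_n^3d^2(x_n,p).$$

Since $\sum\nu_n<\infty$, the products $K_n=\prod_{j\ge n}k_j^3$ are finite and tend to $1$. Multiplying by $K_{n+1}\ge1$ gives

$$\tfrac\kappa4\delta_n^2+2\lambda f(z_n)\le K_nd^2(x_n,p)-K_{n+1}d^2(x_{n+1},p).\tag{3.4}$$

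Both terms on the left are nonnegative. Thus $K_nd^2(x_n,p)$ is nonincreasing and has a limit, which proves (1). The right side of (3.4) therefore tends to $0$. So $\delta_n\to0$ and $f(z_n)\to0$, which proves (2).

For (3), let $v_n$ be $z_n$, $w_n$ or $y_n$ according as $U$ is $R$, $S$ or $T$. Since $v_n,U^nv_n\in\Gamma_n$ and $x_{n+1}\in\Gamma_n\cap\Gamma_{n+1}$,

$$\begin{aligned}
d(x_{n+1},Ux_{n+1})&\le d(x_{n+1},U^{n+1}v_{n+1})+Ld(v_{n+1},v_n)+Ld(U^nv_n,x_{n+1})\\
&\le\delta_{n+1}+L(\delta_{n+1}+\delta_n)+L\delta_n\to0.\qquad\square
\end{aligned}$$

**Theorem 3.2** *In the setting of Theorem 3.1, suppose that $R$, $S$ and $T$ are either*

*(a) asymptotically nonexpansive, or*

*(b) uniformly $L$-Lipschitz and demiclosed.*

*Then $\{x_n\}$ Δ-converges to a point of $\omega$.*

Case (a) is contained in case (b) by the demiclosedness principle of [18]. We prove it directly, so that this principle is not needed.

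*Proof* In both cases the mappings are uniformly Lipschitz, so all of Theorem 3.1 applies. In particular, $\{x_n\}$ is bounded. Let $N\subset\mathbb N$ be any infinite set, and put $u=u_N$.

*Step 1: $u$ lies in $C$ and minimizes $f$ there.* Let $v=J_1u$. Use (2.4) with $\mu=1$, $x=u$ and $y=z_n$, and take the upper limit along $N$. By Theorem 3.1(2),

$$2f(v)+d^2(u,v)+\varphi_N(v)\le\varphi_N(u).$$

Since $u$ minimizes $\varphi_N$, we get $u=v\in C$ and $f(u)=0$.

*Step 2: there is an infinite $M\subset N$ with $u_M\in\omega$.* In case (a) we take $M=N$. Let $U\in\{R,S,T\}$, and let $U^m$ be $L_m$-Lipschitz with $L_m\to1$. For fixed $m$,

$$d(x_n,U^mx_n)\le(1+L_1+\dots+L_{m-1})\,d(x_n,Ux_n)\to0.$$

As $d(x_n,U^mu)\le d(x_n,U^mx_n)+L_md(x_n,u)$, it follows that $\varphi_N(U^mu)\le L_m^2\varphi_N(u)$. Now (2.3) gives

$$d^2(u,U^mu)\le(L_m^2-1)\varphi_N(u)\to0\qquad(m\to\infty).$$

By continuity, $Uu=\lim_mU^{m+1}u=u$. Together with Step 1, this gives $u\in\omega$.

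In case (b), Lemma 2.3 gives $M\subset N$ along which $\{x_n\}$ Δ-converges to $u_M$. Then $u_M\in\omega$ by Step 1 applied to $M$, Theorem 3.1(3) and demiclosedness.

*Step 3: conclusion.* By Theorem 3.1(1), the whole sequence $d(x_n,u_M)$ converges. Hence, for every $y\in X$,

$$\varphi_{\mathbb N}(u_M)=\varphi_N(u_M)=\varphi_M(u_M)\le\varphi_M(y)\le\varphi_N(y)\le\varphi_{\mathbb N}(y).$$

So $u_M$ minimizes both $\varphi_N$ and $\varphi_{\mathbb N}$, that is, $u_N=u_{\mathbb N}=u_M\in\omega$. Since $N$ was arbitrary, $\{x_n\}$ Δ-converges to $u_{\mathbb N}\in\omega$. □

**Corollary 3.3** *Under the hypotheses of Theorem 3.2, if $X$ is a real Hilbert space, then $\{x_n\}$ converges weakly to a point of $\omega$.*

*Proof* If $x_n\rightharpoonup v$ along $N$, then $\varphi_N(y)=\varphi_N(v)+\|y-v\|^2$, so $v=u_N=u_{\mathbb N}$. Thus $u_{\mathbb N}\in\omega$ is the only weak cluster point of the bounded sequence $\{x_n\}$. □

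### 3.2 A strong convergence theorem

The counterparts of [9, Theorems 3.4 and 3.5] follow from the same estimates, without demiclosedness. A mapping $U$ is *semi-compact* if every sequence $\{v_n\}\subset C$ with $d(v_n,Uv_n)\to0$ has a convergent subsequence.

**Theorem 3.4** *In the setting of Theorem 3.1, let $R,S,T$ be uniformly $L$-Lipschitz. Suppose that either*

*(i) one of $R,S,T,J_\lambda$ is semi-compact, or*

*(ii) there is a nondecreasing $g:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that*

$$\max_{U\in\{R,S,T,J_\lambda\}}d(x,Ux)\ge g(d(x,\omega))\qquad(x\in C).$$

*Then $\{x_n\}$ converges in the metric to a point of $\omega$.*

*Proof* By (2.4), $d^2(x_n,J_\lambda x_n)\le2\lambda f(z_n)+d^2(x_n,z_n)\to0$. So $d(x_n,Ux_n)\to0$ for all four mappings. Under (ii) this forces $d(x_n,\omega)\to0$. The sequence is then Cauchy, because (3.4) gives $d(x_m,x_n)\le(1+\sqrt{K_1})\,d(x_n,\omega)$ for $m\ge n$.

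Thus, under either hypothesis, a subsequence converges to some $q\in C$. By Theorem 3.1(2) and (3), lower semi-continuity of $f$ and continuity of $R,S,T$, we have $q\in\omega$. By Theorem 3.1(1), $d(x_n,q)\to0$. □

**Remark 3.5** Several devices above are borrowed. Weighting by infinite products is standard for quasi-Fejér sequences, and function values are kept in the descent inequality as in [3]. The passage from $U^n$ to $U$ is a form of Schu's argument [4]. Step 2(a) adapts the classical argument for asymptotically nonexpansive mappings; see [18, 19]. Step 3 is Opial's argument in the form of [20], and centers of arbitrary subsequences are used in the same way in [12].

The savings are as follows.

- The single quantity $\delta_n$ and inequality (3.4) replace the separate limits for $z_n$, $w_n$, $y_n$ and the three separate residual estimates in [9].
- To show that the limit minimizes $f$, [9] and [12] compare resolvents of different orders and use their nonexpansiveness, while [3] and [11] use Δ-lower semi-continuity. Step 1 uses only (2.4), which the descent estimate already requires.
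- No theory of products of strongly quasi-nonexpansive mappings, as in [13], is needed.

## 4 Counterexamples

In both examples $C=X$, $f=0$, $R$ and $S$ are the identity, and $T$ is quasi-nonexpansive with exactly one fixed point. Take $\alpha_n=\beta_n=1/2$, $\lambda_n=1$ and $\nu_n=0$. Then $\omega=F(T)$, and (3.1) reads

$$x_{n+1}=(1-\gamma_n)x_n\oplus\gamma_nT^nx_n.$$

Both examples satisfy all the printed hypotheses of [9, Theorems 3.1 and 3.2].

**Example 4.1** *The Lipschitz hypothesis cannot be dropped from Theorem 3.1(3).*

Let $X=\mathbb R$, $s_n=1+2^{-n}$ and $b_n=1+3^{-n}$ for $n\ge1$. These numbers are all distinct. Define

$$Ts_n=-b_n,\qquad T(\pm b_n)=b_{n+1},\qquad Tx=0\ \text{ for all other }x.$$

Then $|Tx|<|x|$ for $x\ne0$, so $T$ is quasi-nonexpansive and $F(T)=\{0\}$. Also $T^ns_n=b_{2n-1}$ for $n\ge2$. Put $\gamma_n=(s_n-s_{n+1})/(s_n-T^ns_n)$, that is,

$$\gamma_1=\frac3{34},\qquad\gamma_n=\frac1{2-6(2/9)^n}\in\Big[\frac12,\frac{27}{46}\Big]\quad(n\ge2).$$

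Starting from $x_1=s_1$, we get $x_n=s_n$ for all $n$. Hence $|x_n-Tx_n|\to2$ and $x_n\to1\notin\omega$.

Quasi-nonexpansive mappings are known not to be demiclosed in general [11, 21]. The next example shows that this can defeat the iteration itself, even under a uniform Lipschitz condition.

**Example 4.2** *Demiclosedness cannot be dropped from Theorem 3.2(b), for any $L>1$.*

Let $Y$ be the Euclidean cone over $\mathbb R$. Its points are the pairs $(r,\theta)\in[0,\infty)\times\mathbb R$, with all $(0,\theta)$ identified to a point $o$, and

$$d_Y^2((r,\theta),(r',\theta'))=r^2+r'^2-2rr'\cos\min\{\pi,|\theta-\theta'|\}.$$

The Euclidean cone over a complete CAT(1) space, such as $\mathbb R$, is a complete CAT(0) space [22, I.5.9 and II.3.14]. Hence so is $X=Y\times[0,\infty)$ with the $\ell^2$ product metric.

Let $\varepsilon=\sqrt{L^2-1}$, and define $T(r,\theta,s)=(r,\log(e^\theta+1),\min\{s,\varepsilon r\})$. Then

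$$T^n(r,\theta,s)=(r,\log(e^\theta+n),\min\{s,\varepsilon r\}).$$

The $Y$-component of $T^n$ is nonexpansive, because $\theta\mapsto\log(e^\theta+n)$ is. The last coordinates of two images differ by at most $\max\{|s-s'|,\varepsilon|r-r'|\}$, and $|r-r'|\le d_Y$. So $T$ is uniformly $L$-Lipschitz. Its only fixed point is $p=(o,0)$. It is quasi-nonexpansive, since $d^2((r,\theta,s),p)=r^2+s^2$.

Put $r_1=1$, $\theta_1=0$ and

$$\sigma_n=\log(1+ne^{-\theta_n}),\qquad\theta_{n+1}=\theta_n+\frac{\sigma_n}2,\qquad r_{n+1}=r_n\cos\frac{\sigma_n}2.$$

The numbers $E_n=e^{\theta_n}$ satisfy $E_{n+1}^2=E_n(E_n+n)$. Since $n^4+15n^3\ge(n+1)^4$, induction gives $E_n\ge n^2/15$. Thus $0<\sigma_n\le\log(1+15/n)<\pi$ and $\sum\sigma_n^2<\infty$. Therefore $r_n$ decreases to a limit $r_\infty>0$.

Take $s=\varepsilon r_\infty$, $x_1=(1,0,s)$ and $\gamma_n=1/2$. If $x_n=(r_n,\theta_n,s)$, then $T^nx_n=(r_n,\theta_n+\sigma_n,s)$. A sector of $Y$ of angle less than $\pi$ is isometric to a convex planar sector, so the midpoint of these two points is $(r_{n+1},\theta_{n+1},s)$. Hence $x_n=(r_n,\theta_n,s)$ for all $n$, and

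$$\varphi_{\mathbb N}((o,s))=r_\infty^2<r_\infty^2+s^2=\varphi_{\mathbb N}(p).$$

So $\{x_n\}$ does not Δ-converge to $p$, the only point of $\omega$.
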